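\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=3.0cm,bottom=3.0cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\DG}[1]{|\!|\!|#1|\!|\!|_{\mathrm{DG}}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\Th}{\mathcal{T}_{h}}
\newcommand{\ehi}{\mathcal{E}_{h}^{\mathrm{int}}}
\newcommand{\ehb}{\mathcal{E}_{h}^{\partial}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\x}{\boldsymbol{x}}
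\newcommand{\mv}{m_{\boldsymbol{v}}}
\newcommand{\mq}{m_{q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Mat}{\mathbf{A}}
\newcommand{\Pre}{\mathbf{A}_{0}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\trans}{\mathrm{T}}

\title[A short proof for the preconditioned RDA method]{A Short Convergence Proof for the
Preconditioned Reconstructed Discontinuous Approximation of Darcy Flow on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cui, Gao, Li, Liu, Yang and Zhao showed that a piecewise constant preconditioner gives
mesh-independent GMRES convergence for high-order reconstructed discontinuous approximations
of Darcy flow. We give a short proof of their theorem in the same setting: a convex polygon or
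polyhedron, a positive Lipschitz permeability, shape-regular quasi-uniform meshes, and
unisolvent patches of bounded size. The central step is a discrete Gaffney inequality. We
deduce it from the classical one by a single application of the Riesz representation theorem,
in place of a nodal averaging construction with boundary corrections. In the inner product of
the preconditioner, we obtain the GMRES convergence factor $(1-c\Lambda^{-2})^{1/2}$ instead
of $(1-c\Lambda^{-4})^{1/2}$, where $\Lambda$ is the reconstruction constant. The rate is
therefore independent of the mesh whenever $\Lambda$ stays bounded. The energy and $L^2$ error
estimates for smooth solutions follow as well.

\noindent\textbf{keywords}: Darcy flow; Reconstructed discontinuous approximation;
Gaffney inequality; Preconditioning; GMRES.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded convex polygon or polyhedron with
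boundary $\Gamma$. The Darcy problem asks for a velocity $\bu$ and a pressure $p$ of zero mean
such that
\begin{equation}\label{eq:darcy}
\bu+\kappa\nabla p=0\quad\text{in }\Omega,\qquad
\nabla\cdot\bu=f\quad\text{in }\Omega,\qquad
\bu\cdot\bn=g\quad\text{on }\Gamma.
\end{equation}
The data $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$ have equal integrals. The permeability
$\kappa$ lies between two positive constants, and $\xi:=1/\kappa$ belongs to
$W^{1,\infty}(\Omega)$.

Stabilized mixed methods for \eqref{eq:darcy} add residual terms that make the coupled system
coercive; see \cite{CL} for continuous and \cite{HMW} for discontinuous Galerkin (DG)
elements. The reconstructed discontinuous approximation (RDA) of \cite{LMSY} lowers the cost
of a DG method by fitting polynomials to piecewise constant data on element patches. Li, Liu
and Yang \cite{LLY} constrained the fit at the barycenter. They proved that the reconstruction
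then preserves the DG norm up to constants, and used this to precondition scalar elliptic
problems.

Cui, Gao, Li, Liu, Yang and Zhao \cite{CGL} brought these two lines together. Their main
result, \cite[Theorem~4.1]{CGL}, bounds the convergence rate of preconditioned GMRES
independently of the mesh size $h$. The hard part is coercivity. The scheme controls only the
divergence, the curl and the jumps of the velocity, and one must recover its full elementwise
gradient. In \cite[Lemma~3.2]{CGL} this is done by nodal averaging, a technique known from
\cite{KP}. The mesh is subdivided into simplices, the Lagrange nodes are sorted into three
classes, boundary values are corrected along the span of the adjacent normals, and the
resulting errors are estimated node by node. The proof then invokes the norm equivalence of
\cite{LLY}, a separate $L^2$ equivalence, and a GMRES theorem from \cite{XC}.

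The present paper simplifies this argument in three places. First, we obtain a conforming
approximation of the velocity from one variational problem on $\Omega$
(Lemma~\ref{lem:gaffney}). No submesh or nodal basis appears, and the boundary condition holds
automatically because it is natural for that problem. This is the new step. Its closest
antecedent known to us is the method of Bensow and Larson \cite{BL}, also used in
\cite[Lemma~4]{LY}, which tests a broken field against its Helmholtz decomposition to bound
its $L^2$ norm. We regularize the decomposition at scale $h$ and thereby gain a derivative.
Second, we derive the norm equivalence for all terms of the norm at once from the distance
between a function and its reconstruction (Lemma~\ref{lem:equiv}). The ingredients here, the
barycenter constraint and the stability of the fit, come from \cite{LLY}. Third, we bound the
GMRES residual by expanding one square. Keeping the energy in this computation, as in Starke's
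refinement \cite{Starke} of Elman's estimate (see \cite{LT}), also improves the rate.

No result of \cite{CGL} or \cite{LLY} is assumed. Beyond textbook facts, we use only Gaffney's
theorem for convex domains. The proof in \cite{CGL} needs its inequality with the normal
boundary condition. We also use its regularity assertion and, when $d=3$, its version with the
tangential boundary condition.

Section~2 fixes the notation and the hypotheses. Section~3 treats the stability and the error
of the scheme. Section~4 proves the main result, Theorem~\ref{thm:main}, and Section~5
concludes.

\section{Preliminaries}\label{sec:prelim}

This section collects the standing assumptions on the mesh and the reconstruction.

We write $\|\cdot\|_D$ for the norm of $L^2(D)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the
norm and inner product of $L^2(\Omega)$, for functions with any number of components. Fix
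degrees $\mv,\mq\ge1$, and let $m$ stand for either of them. The positive constants $c$ and
$C$ may depend on $\Omega$, $\kappa$, the degrees, the mesh regularity, and the patch bound
$n_S$ and penalties $\alpha,\beta$ introduced below. They do not depend on $h$ or on the
constant $\Lambda$ in \eqref{eq:Lambda}.

Let $\Th$ be a shape-regular, quasi-uniform polygonal or polyhedral mesh of $\Omega$, with
interior faces $\ehi$ and boundary faces $\ehb$. An element $K$ has barycenter $\x_K$ and
diameter $h_K$, a face $e$ has diameter $h_e$, and $h=\max_Kh_K$. We use the following
standard consequences of mesh regularity. Each $K$ contains a ball $B_K$ of radius $\rho h$,
with $\rho>0$ fixed. Each face satisfies $|e|\ge ch^{d-1}$, so that $ch\le h_e\le h$. Finally,
\begin{equation}\label{eq:trace}
h^{1/2}\|q\|_{\partial K}\le C\big(\|q\|_K+h\|\nabla q\|_K\big),\qquad q\in H^1(K).
\end{equation}
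Both $K$ and $\x_K$ lie within distance $h$ of the center of $B_K$. Scaling and the
equivalence of norms on the polynomial space $\mathbb{P}_m$ therefore give
\begin{equation}\label{eq:poly}
h\|\nabla\pi\|_K\le C\|\pi\|_{B_K},\qquad
\|\pi-\pi(\x_K)\|_K\le Ch\|\nabla\pi\|_K,\qquad \pi\in\mathbb{P}_m.
\end{equation}
The symbol $\nabla_h$ denotes elementwise differentiation. On an interior face, $\bn$ is a
unit normal pointing from the element $K^+$ to the element $K^-$, and we set
$\jump{q}=q^+-q^-$ and $\avg{q}=(q^++q^-)/2$, componentwise for vectors. On $\Gamma$ and on
$\partial K$, the normal points outward. We abbreviate
$\|\cdot\|_{\ehi}^2=\sum_{e\in\ehi}\|\cdot\|_e^2$.

For $d=3$, let $H_0(\operatorname{curl})$ be the closure of $[C_c^\infty(\Omega)]^3$ in
$H(\operatorname{curl};\Omega)$. For $d=2$, the curl of a vector is
$\partial_1v_2-\partial_2v_1$, and $H_0(\operatorname{curl})$ means the scalar space
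$H_0^1(\Omega)$, with $\nabla\times\psi=(\partial_2\psi,-\partial_1\psi)$ and
$\bn\times\psi=(n_2\psi,-n_1\psi)$. We recall Gaffney's theorem on the convex domain $\Omega$.

\begin{theorem}[{\cite[Theorem~2.17]{ABDG}}]\label{thm:gaffney}
Let $\bz$, $\nabla\cdot\bz$ and $\nabla\times\bz$ be square integrable on $\Omega$. Suppose
that $\bz\cdot\bn=0$ on $\Gamma$, or that $d=3$ and $\bz\in H_0(\operatorname{curl})$. Then
$\bz\in[H^1(\Omega)]^d$ and
\[
\|\bz\|_{H^1(\Omega)}\le C\big(\|\bz\|+\|\nabla\cdot\bz\|+\|\nabla\times\bz\|\big).
\]
\end{theorem}

The reference treats $d=3$. The planar case follows by considering $(z_1,z_2,0)$ on
$\Omega\times(0,1)$.

For each degree, the patch $S(K)\ni K$ is chosen by adding layers of touching elements to $K$
until a prescribed cardinality $\#S(K)\le n_S$ is reached, with $n_S$ independent of $h$.
Fewer than $n_S$ layers are needed. Hence the elements of $S(K)$ and their barycenters lie in
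the convex set
\[
D_K:=\{\x\in\Omega:\ |\x-\x_K|<(n_S+1)h\}.
\]
Since the balls $B_K$ are disjoint, each $D_K$ meets at most $C$ elements, and each element
meets at most $C$ of the sets $D_K$.

\begin{assumption}\label{ass:uni}
For every $K\in\Th$, no nonzero polynomial in $\mathbb{P}_m$ vanishes at all the points
$\x_{K'}$, $K'\in S(K)$.
\end{assumption}

Let $q$ be piecewise constant with values $q_K$. The local reconstruction $R_K^mq$ is the
unique minimizer of $\sum_{K'\in S(K)}|\pi(\x_{K'})-q_{K'}|^2$ among all
$\pi\in\mathbb{P}_m$ with $\pi(\x_K)=q_K$. We put $(R^mq)|_K=R_K^mq$. For continuous $q$ we
use the values $q_K=q(\x_K)$, and vectors are reconstructed componentwise. The operator
$R_K^m$ is linear and reproduces $\mathbb{P}_m$. The reconstruction constant, called
$\overline\Lambda_m$ in \cite{CGL}, is
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{m\in\{\mv,\mq\}}\ \max_{K\in\Th}\ \max_{0\ne\pi\in\mathbb{P}_m}
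\bigg\{1+\bigg(\frac{\#S(K)\,\|\pi\|_K^2}{h_K^d\sum_{K'\in S(K)}|\pi(\x_{K'})|^2}\bigg)^{1/2}\bigg\}.
\end{equation}
The values of $R_K^mq-q_K$ at the barycenters of $S(K)$ form an orthogonal projection of the
vector $(q_{K'}-q_K)_{K'\in S(K)}$. Thus, as in \cite[Lemma~3]{LLY},
\begin{equation}\label{eq:stab}
\|R_K^mq-q_K\|_K^2\le\Lambda^2h^d\sum_{K'\in S(K)}|q_{K'}-q_K|^2.
\end{equation}

Let $X_h^0$ be the space of piecewise constant pairs $(\bv,q)$ in which $q$ has zero mean, and
let $\Pi_0$ subtract the mean from a function. The RDA space is
\[
X_h:=\cR X_h^0,\qquad\text{where}\quad\cR(\bv,q):=(R^{\mv}\bv,\ \Pi_0R^{\mq}q).
\]

\section{Numerical Scheme}

We now recall the scheme of \cite{CGL} and prove its stability and error estimates.

Fix $\alpha,\beta>0$. For elementwise $H^1$ pairs $U=(\bu,p)$ and $V=(\bv,q)$, put
\begin{align}
j_h(U,V)&=\sum_{e\in\ehi}\frac1{h_e}\int_e\big(\alpha\xi\jump{\bu}\cdot\jump{\bv}
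+\beta\kappa\jump{p}\jump{q}\big)\ds
+\sum_{e\in\ehb}\frac1{h_e}\int_e\alpha\xi(\bu\cdot\bn)(\bv\cdot\bn)\ds,\notag\\
b_h(\bv,p)&=-(p,\nabla_h\cdot\bv)+\sum_{e\in\ehi}\int_e\avg{p}\jump{\bv}\cdot\bn\ds
+\int_\Gamma p\,\bv\cdot\bn\ds\notag\\
&=(\bv,\nabla_hp)-\sum_{e\in\ehi}\int_e\jump{p}\avg{\bv}\cdot\bn\ds,\label{eq:b}
\end{align}
where the last equality is Green's formula. Define
\begin{align*}
\cA(U,V)&=(\xi\bu,\bv)+\tfrac12(\xi\nabla_h\cdot\bu,\nabla_h\cdot\bv)
+\tfrac12\big(\kappa\nabla_h\times(\xi\bu),\nabla_h\times(\xi\bv)\big)+j_h(U,V)\\
&\quad+b_h(\bv,p)-b_h(\bu,q)-\tfrac12\big(\kappa(\xi\bu+\nabla_hp),\xi\bv-\nabla_hq\big),\\
\cF(V)&=\tfrac12(\xi f,\nabla_h\cdot\bv)+(f,q)
+\sum_{e\in\ehb}\int_e g\Big(\frac{\alpha\xi}{h_e}\bv\cdot\bn-q\Big)\ds.
\end{align*}
The discrete solution $U_h=(\bu_h,p_h)\in X_h$ is determined by
\begin{equation}\label{eq:scheme}
\cA(U_h,V)=\cF(V)\qquad\text{for all }V\in X_h,
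\end{equation}
and the energy norm is given by
\[
\DG{V}^2=\|\xi^{1/2}\bv\|^2+\|\xi^{1/2}\nabla_h\bv\|^2+\|\kappa^{1/2}\nabla_hq\|^2+j_h(V,V).
\]
These are the forms and the norm of \cite{CGL}; we have moved the continuous weights outside
the jumps. The expression $\DG{V}$ is unchanged when a constant is added to $q$, and it is a
norm on pairs whose pressure has zero mean. By \eqref{eq:trace} and
$h\le\operatorname{diam}\Omega$,
\begin{equation}\label{eq:crude}
\DG{V}\le C\big(h^{-1}\|V\|+\|\nabla_hV\|\big).
\end{equation}

Stability rests on the following discrete Gaffney inequality.

\begin{lemma}\label{lem:gaffney}
Every piecewise polynomial vector field $\bv$ of degree at most $\mv$ satisfies
$\|\nabla_h\bv\|\le CN(\bv)$, where
\[
N(\bv)^2:=\|\bv\|^2+\|\nabla_h\cdot\bv\|^2+\|\nabla_h\times\bv\|^2
+h^{-1}\|\jump{\bv}\|_{\ehi}^2+h^{-1}\|\bv\cdot\bn\|_\Gamma^2.
\]
\end{lemma}

\begin{proof}
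For $y=(\phi,\bpsi)\in Y:=H^1(\Omega)\times H_0(\operatorname{curl})$, set
$\mathcal{D}y=\nabla\phi+\nabla\times\bpsi$. The two summands are orthogonal in $L^2$, so $Y$
is a Hilbert space under $\|y\|_Y^2:=\|y\|^2+h^2\|\mathcal{D}y\|^2$. By the Riesz
representation theorem, there is $y=(\phi,\bpsi)\in Y$ with
\begin{equation}\label{eq:riesz}
(y,z)+h^2(\mathcal{D}y,\mathcal{D}z)=(\bv,\mathcal{D}z)\qquad\text{for all }z\in Y.
\end{equation}
Put $\bw:=\bv-h^2\mathcal{D}y$. Then $(\bw,\mathcal{D}z)=(y,z)$ for all $z\in Y$, which is the
weak form of
\begin{equation}\label{eq:w}
\nabla\cdot\bw=-\phi,\qquad\nabla\times\bw=\bpsi,\qquad\bw\cdot\bn=0\ \text{ on }\Gamma.
\end{equation}
If $d=3$, it follows that $\nabla\cdot\bpsi=0$, and Theorem~\ref{thm:gaffney} applies to
$\bpsi$. If $d=2$, then $|\nabla\bpsi|=|\nabla\times\bpsi|$. In both cases $y$ is of class
$H^1$, and $\|y\|+h\|\nabla y\|\le C\|y\|_Y$.

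Take $z=y$ in \eqref{eq:riesz} and integrate by parts on each element. As $\bn\times\bpsi=0$
on $\Gamma$,
\[
\|y\|_Y^2=-(\nabla_h\cdot\bv,\phi)+(\nabla_h\times\bv,\bpsi)
+\sum_{e\in\ehi}\int_e\jump{\bv}\cdot(\phi\bn+\bn\times\bpsi)\ds
+\int_\Gamma\phi\,\bv\cdot\bn\ds.
\]
By \eqref{eq:trace}, the right side is at most
$CN(\bv)(\|y\|+h\|\nabla y\|)\le CN(\bv)\|y\|_Y$. Hence $\|y\|_Y\le CN(\bv)$. The definition
of $\bw$, and Theorem~\ref{thm:gaffney} with \eqref{eq:w}, now give
\[
h^{-1}\|\bv-\bw\|=h\|\mathcal{D}y\|\le CN(\bv),\qquad
\|\nabla\bw\|\le C(\|\bw\|+\|y\|)\le CN(\bv).
\]
Finally, let $\overline{\bw}_K$ be the mean of $\bw$ over $B_K$. By \eqref{eq:poly} and
Poincar\'e's inequality on a ball,
\[
\|\nabla\bv\|_K\le Ch^{-1}\|\bv-\overline{\bw}_K\|_{B_K}
\le C\big(h^{-1}\|\bv-\bw\|_{B_K}+\|\nabla\bw\|_{B_K}\big).
\]
Squaring and summing over $K$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stable}
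For elementwise $H^1$ pairs $U,V$, we have $|\cA(U,V)|\le C\DG{U}\DG{V}$. For $V\in X_h$, we
have $\cA(V,V)\ge c\DG{V}^2$. In particular, \eqref{eq:scheme} has a unique solution.
\end{lemma}

\begin{proof}
From \eqref{eq:b} and \eqref{eq:trace},
\begin{equation}\label{eq:bbound}
|b_h(\bv,p)|\le C\big(\|\bv\|+\|\nabla_h\bv\|\big)\DG{(\boldsymbol{0},p)}.
\end{equation}
The other terms of $\cA$ are bounded by the Cauchy--Schwarz inequality and the product rule
$\nabla_h\times(\xi\bv)=\xi\nabla_h\times\bv+\nabla\xi\times\bv$. When $U=V$, the mixed terms
cancel and
\[
\cA(V,V)=\tfrac12\Big(\|\xi^{1/2}\bv\|^2+\|\xi^{1/2}\nabla_h\cdot\bv\|^2
+\|\kappa^{1/2}\nabla_h\times(\xi\bv)\|^2+\|\kappa^{1/2}\nabla_hq\|^2\Big)+j_h(V,V).
\]
This controls every term of $\DG{V}^2$ except the velocity gradient. By the product rule it
also controls $N(\bv)^2$, so Lemma~\ref{lem:gaffney} supplies the missing term.
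\end{proof}

The error estimates \cite[Theorems~3.1 and~3.2]{CGL} now follow in the usual way. They are not
needed in Section~\ref{sec:precond}.

\begin{theorem}\label{thm:error}
Under the assumptions of Section~\ref{sec:prelim}, suppose that the solution $U=(\bu,p)$ of
\eqref{eq:darcy} lies in $[H^{\mv+1}(\Omega)]^d\times H^{\mq+1}(\Omega)$. Then, with
$s=\min\{\mv,\mq\}$,
\[
\DG{U-U_h}+\|\bu-\bu_h\|+\|p-p_h\|
\le C\Lambda h^{s}\big(\|\bu\|_{H^{\mv+1}(\Omega)}+\|p\|_{H^{\mq+1}(\Omega)}\big).
\]
\end{theorem}

\begin{proof}
The pair $U$ has no interior jumps, and $\xi\bu=-\nabla p$ is curl free. The two expressions
for $b_h$ give $b_h(\bv,p)=-(\xi\bu,\bv)$ and $b_h(\bu,q)=-(f,q)+\int_\Gamma gq\ds$. Thus
$\cA(U,V)=\cF(V)$ on $X_h$, and Lemma~\ref{lem:stable} yields $\DG{U-U_h}\le C\DG{U-V}$ for
all $V\in X_h$. We choose $V=(R^{\mv}\bu,\Pi_0R^{\mq}p)$, which lies in $X_h$ because $R^m$
reproduces constants. The operator $\Pi_0$ does not affect $\DG{U-V}$.

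Let $z$ be a component of $U$, and $m$ the corresponding degree. The set $D_K$ is convex and
contains $B_K$, and $m+1>d/2$. So the Bramble--Hilbert lemma \cite[Section~4.3]{BS} provides
$\pi\in\mathbb{P}_m$ with
\[
h^{d/2}\|z-\pi\|_{L^\infty(D_K)}+h\|\nabla(z-\pi)\|_{D_K}\le Ch^{m+1}|z|_{H^{m+1}(D_K)}.
\]
Write $z-R_K^mz=(z-\pi)-R_K^m(z-\pi)$. By \eqref{eq:stab} and \eqref{eq:poly},
\[
h^{-1}\|z-R^mz\|_K+\|\nabla(z-R^mz)\|_K\le C\Lambda h^m|z|_{H^{m+1}(D_K)}.
\]
The bounded overlap of the sets $D_K$ and \eqref{eq:crude} give the energy estimate, which
includes the bound on $\|\bu-\bu_h\|$. The function $q=p-p_h$ has zero mean, so
$q=\nabla\cdot\bz$ for some $\bz\in[H_0^1(\Omega)]^d$ with $\|\bz\|_{H^1(\Omega)}\le C\|q\|$
\cite[Chapter~I, Corollary~2.4]{GR}. By \eqref{eq:bbound},
$\|q\|^2=-b_h(\bz,q)\le C\|q\|\,\DG{U-U_h}$.
\end{proof}

\section{Preconditioning Method}\label{sec:precond}

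The preconditioner of \cite{CGL} is induced by the form
\[
\cA^0(U,V):=(\xi\bu,\bv)+j_h(U,V),\qquad U,V\in X_h^0,
\]
which is the inner product of $\DG{\cdot}$ on $X_h^0$. We first compare the norms on $X_h^0$
and $X_h$.

\begin{lemma}\label{lem:equiv}
For all $V\in X_h^0$, we have $c\DG{V}\le\DG{\cR V}\le C\Lambda\DG{V}$.
\end{lemma}

\begin{proof}
Let $V=(\bv,q)$ and $W=(R^{\mv}\bv,R^{\mq}q)$, so that $\DG{W}=\DG{\cR V}$. By
\eqref{eq:crude} and \eqref{eq:poly}, $\DG{W-V}\le Ch^{-1}\|W-V\|$. In view of the triangle
inequality, it is enough to show
\[
h^{-1}\|W-V\|\le C\DG{W}\qquad\text{and}\qquad h^{-1}\|W-V\|\le C\Lambda\DG{V}.
\]
The first bound follows from \eqref{eq:poly}, since $V|_K$ is the value of the polynomial
$W|_K$ at $\x_K$.

For the second, let $K'\in S(K)$. A generic segment from a point of $K$ to a point of $K'$
stays in $D_K$ and passes between elements only through faces. Hence $K$ and $K'$ are joined
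by a chain of distinct elements meeting $D_K$, in which consecutive members share a face. Such
a chain has at most $C$ members, and each face is used by at most $C$ pairs $(K,K')$. For any
component $z$ of $V$, we telescope $z_{K'}-z_K$ along the chain. With \eqref{eq:stab} and
$|e|\ge ch^{d-1}$, this gives
\[
h^{-2}\|R^mz-z\|^2\le C\Lambda^2h^{d-2}\sum_{e\in\ehi}\big|\jump{z}|_e\big|^2
\le C\Lambda^2h^{-1}\|\jump{z}\|_{\ehi}^2\le C\Lambda^2\DG{V}^2.\qedhere
\]
\end{proof}

In particular, $\cR:X_h^0\to X_h$ is bijective. Fix a basis of $X_h^0$, and let $V_{\bfx}$ be
the pair with coefficient vector $\bfx$. Define $\Mat$, $\Pre$ and $\mathbf{f}$ by
\[
\bfy^\trans\Mat\bfx=\cA(\cR V_{\bfx},\cR V_{\bfy}),\qquad
\bfy^\trans\Pre\bfx=\cA^0(V_{\bfx},V_{\bfy}),\qquad
\bfy^\trans\mathbf{f}=\cF(\cR V_{\bfy}).
\]
Then \eqref{eq:scheme} reads $\Mat\bfx=\mathbf{f}$. The matrix $\Pre$ is symmetric positive
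definite, and $\|\bfx\|_{\Pre}:=(\bfx^\trans\Pre\bfx)^{1/2}=\DG{V_{\bfx}}$. Put
$\bT=\Pre^{-1}\Mat$. As in \cite{CGL,XC}, GMRES is taken in the $\Pre$ inner product. Thus its
residual $\bfr_k=\Pre^{-1}(\mathbf{f}-\Mat\bfx_k)$ has the least $\Pre$-norm among the vectors
$P(\bT)\bfr_0$, where $P$ ranges over polynomials of degree at most $k$ with $P(0)=1$.

\begin{theorem}\label{thm:main}
Let $\Omega$ be convex and $\kappa$ as in \eqref{eq:darcy}, and let the mesh and the patches
satisfy the assumptions of Section~\ref{sec:prelim}. For any $\mv,\mq\ge1$ and
$\alpha,\beta>0$, there are constants $0<c_0<C_0$, independent of $h$ and $\Lambda$, such that
for every initial guess and every $k\ge0$,
\[
\|\bfr_k\|_{\Pre}\le\Big(1-\frac{c_0}{C_0\Lambda^2}\Big)^{k/2}\|\bfr_0\|_{\Pre}
\le\bigg(1-\Big(\frac{c_0}{C_0\Lambda^2}\Big)^2\bigg)^{k/2}\|\bfr_0\|_{\Pre}.
\]
\end{theorem}

\begin{proof}
Write $E(\bfx)=\bfx^\trans\Mat\bfx$. Lemmas~\ref{lem:stable} and~\ref{lem:equiv} give
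\[
E(\bfx)\ge c\DG{\cR V_{\bfx}}^2\ge c_0\|\bfx\|_{\Pre}^2,\qquad
|\bfy^\trans\Mat\bfx|\le C\DG{\cR V_{\bfx}}\DG{\cR V_{\bfy}}
\le C\Lambda E(\bfx)^{1/2}\|\bfy\|_{\Pre}.
\]
The choice $\bfy=\bT\bfx$ shows that
\begin{equation}\label{eq:coco}
\|\bT\bfx\|_{\Pre}^2\le C_0\Lambda^2E(\bfx),
\end{equation}
where we may take $C_0>c_0$. With $\tau=1/(C_0\Lambda^2)$, it follows that
\[
\|\bfx-\tau\bT\bfx\|_{\Pre}^2=\|\bfx\|_{\Pre}^2-2\tau E(\bfx)+\tau^2\|\bT\bfx\|_{\Pre}^2
\le\|\bfx\|_{\Pre}^2-\tau E(\bfx)\le(1-c_0\tau)\|\bfx\|_{\Pre}^2.
\]
Taking $P(t)=(1-\tau t)^k$ proves the first inequality. The second holds because
$0<c_0\tau<1$.
\end{proof}

The weaker of the two bounds is \cite[Theorem~4.1]{CGL}. Since
$E(\bfx)\le\|\bT\bfx\|_{\Pre}\|\bfx\|_{\Pre}$, estimate \eqref{eq:coco} also gives
$\|\bT\bfx\|_{\Pre}\le C_0\Lambda^2\|\bfx\|_{\Pre}$. Together with
$E(\bfx)\ge c_0\|\bfx\|_{\Pre}^2$, this is the spectral equivalence established there. If
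$\Lambda$ remains bounded under refinement, as assumed in \cite{CGL}, the convergence factor
is bounded away from one uniformly in $h$.

\section{Conclusion}

On convex domains with quasi-uniform meshes, the auxiliary problem \eqref{eq:riesz} replaces
the nodal averaging in the analysis of the RDA scheme for Darcy flow. The resulting argument
proves the convergence theorem and the error estimates of \cite{CGL} under their original
hypotheses. It also lowers the bound on the number of GMRES steps needed to reduce the
residual by a factor $\varepsilon$, from $O(\Lambda^4|\log\varepsilon|)$ to
$O(\Lambda^2|\log\varepsilon|)$.

\end{document}
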